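# NONLINEAR FENCHEL DUALITY ON UNBOUNDED SETS, AND A QUESTION OF LEWIS AND RALPH

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Fenchel duality, sandwich theorem, mean value inequality, constraint qualification.

## 1. INTRODUCTION

This paper extends the nonlinear duality theorem of Lewis and Ralph [1] from compact to unbounded sets, and answers their question about its constraint qualification. We write $\partial$ for the Clarke subdifferential [2], and also for the convex subdifferential. The closed unit ball is $B$, and $\delta_A$ and $\sigma_A$ are the indicator and support functions of a set $A$.

Throughout, $\phi,\psi:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ are closed, proper and convex, and $C$ is a closed convex set containing their domains. The real function $\theta$ is locally Lipschitz on a neighbourhood of $C$, and
$$\phi\ge\theta\ge-\psi\quad\text{on }C.$$
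We put
$$\pi(\xi)=\phi^*(\xi)+\psi^*(-\xi),\qquad U=\{\xi\mid\pi(\xi)\le0\},\qquad \Sigma=\bigcup_{c\in C}\partial\theta(c).$$
The closed convex set $U$ consists of the slopes of the affine functions lying between $-\psi$ and $\phi$. A closed proper convex function is *cofinite* if its conjugate is finite everywhere, as happens when its domain is bounded.

**THEOREM 1** [1, theorems 2, 7 and 8]. Let $\phi$ and $\psi$ be cofinite. Suppose that $C$ is compact, or that $\theta$ is globally Lipschitz on a neighbourhood of $C$, or that
$$\operatorname{int}(\operatorname{dom}\phi)\cap\operatorname{int}(\operatorname{dom}\psi)\ne\emptyset. \tag{1}$$
Then $\Sigma$ meets $U$.

The compact case is the main result of [1]. Our extension of it needs only the condition
$$\Sigma\text{ is bounded,}\quad\text{or}\quad\operatorname{int}C\text{ meets both }\operatorname{dom}\phi\text{ and }\operatorname{dom}\psi, \tag{2}$$
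which is automatic both when $C$ is compact and when $C=\mathbb R^m$.

**THEOREM 2.** Assume (2). Let $W$ be any nonempty compact convex subset of $C$, and define
$$\Pi_W(\xi,\eta)=\phi^*(\xi)+\psi^*(-\eta)+\sigma_W(\eta-\xi).$$
Then $\Pi_W(\xi,\eta)\le0$ for some $\xi,\eta$ in $\Sigma$, or $\Pi_W(\xi,\eta)<0$ for some $\xi,\eta$ in $\operatorname{cl}\Sigma$.

The inequality $\Pi_W(\xi,\eta)\le0$ says that some affine minorant of $\phi$ with slope $\xi$ lies above some affine majorant of $-\psi$ with slope $\eta$, throughout $W$. By Fenchel's inequality,
$$\phi^*(\xi)-\langle\xi,y\rangle-\psi(y)\le\Pi_W(\xi,\eta)\qquad\text{for all }y\in W\cap\operatorname{dom}\psi. \tag{3}$$
If $C$ is compact, then $\Sigma$ is compact and (3) gives $\pi(\xi)\le\Pi_C(\xi,\eta)$. So the choice $W=C$ recovers the main result of [1].

Theorem 2 also strengthens all three cases of theorem 1. The cofiniteness of $\phi$ can be replaced by a necessary and sufficient condition.

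**THEOREM 3.** Assume (2), let $\psi$ be cofinite, and suppose that one of the following holds:

(a) $\operatorname{dom}\psi$ is bounded;

(b) $\Sigma$ is bounded;

(c) $0\in\operatorname{int}(\operatorname{dom}\phi-\operatorname{dom}\psi)$.

Then $\Sigma$ meets $U$, provided that
$$\pi=0\text{ on the boundary of }U. \tag{4}$$
Conversely, whenever (4) fails, some smooth, globally Lipschitz function between $-\psi$ and $\phi$ has no gradient in $U$.

When both functions are cofinite, $\pi$ is continuous and (4) holds, so theorem 3 contains theorem 1. Section 4 gives a criterion for $C=\mathbb R^m$ in which neither function need be cofinite.

Lewis and Ralph ask whether (1) is really needed when $\phi$ and $\psi$ are cofinite and $\theta$ is only locally Lipschitz [1, before theorem 8]. It is needed, but on the whole space it is needed only from dimension three onwards.

**THEOREM 4.** Let $C=\mathbb R^m$.

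(a) If $m\le2$ and $\phi$ and $\psi$ are cofinite, then $\Sigma$ meets $U$.

(b) For each $m\ge3$ there are cofinite $\phi$ and $\psi$, and a polynomial $\theta$ with $\phi\ge\theta\ge-\psi$, such that $U$ has nonempty interior but $\pi\ge4$ on $\operatorname{cl}\Sigma$.

We do not decide whether (a) holds for proper subsets $C$ of the plane, or whether the two domains in (b) can be made to meet.

The compact case of theorem 1 is equivalent to the finite-dimensional mean value inequality of Clarke and Ledyaev [3], and was developed further by Borwein and Fitzpatrick [4]. Our lemma 5 uses the fixed point argument in a space of paths found in those two papers. The closest work on unbounded domains is that of Lewis and Lucchetti [5]. They give a range of sufficient conditions, aimed chiefly at the approximate conclusion that $\operatorname{cl}\Sigma$ meets $U$. Theorem 2 needs no regularity condition when $C=\mathbb R^m$, and the strict inequality in its second alternative is what allows us to remove the closure. A different two-set inequality, for semicontinuous functions and bounded sets, appears in [6].

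## 2. THE PROOFS OF THEOREM 2 AND THEOREM 3

We first treat a one-sided problem. Theorem 2 then follows by doubling the variables, a device familiar from the theory of viscosity solutions [7].

We use three standard facts. The Clarke subdifferential of a locally Lipschitz function $\Theta$ is upper semicontinuous, with nonempty compact convex values [2]. If $z(\cdot)$ is a continuously differentiable path, then for almost every $t$ we have $(\Theta\circ z)'(t)=\langle\zeta,z'(t)\rangle$ for some $\zeta\in\partial\Theta(z(t))$ [2, theorem 2.3.10]. Finally, $\min_K\sup_A g=\sup_A\min_K g$ whenever $K$ is compact and convex, $A$ is convex, and the real function $g$ on $K\times A$ is continuous and convex in its first variable and upper semicontinuous and concave in its second [8].

**LEMMA 5.** Let $E\subset\mathbb R^n$ be closed and convex, and let $D\subset E$ be nonempty, compact and convex. Let $\Phi$ be closed, proper and convex with domain in $E$. Let $\Theta$ be locally Lipschitz near $E$, with $\Theta\le\Phi$ on $E$ and $\Theta\ge0$ on $D$. Suppose that $S=\partial\Theta(E)$ is bounded or that $\operatorname{int}E$ meets $\operatorname{dom}\Phi$. Then
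$$P(\zeta)=\Phi^*(\zeta)+\sigma_D(-\zeta)$$
is nonpositive somewhere on $S$, or negative somewhere on $\operatorname{cl}S$.

*Proof.* Suppose that $P>0$ on $S$ and $P\ge0$ on $\operatorname{cl}S$. Choose $x_0\in\operatorname{dom}\Phi$ and $\varepsilon\ge0$ with $x_0+\varepsilon B\subset E$, taking $\varepsilon>0$ if $S$ is unbounded. Let $D'$ be the convex hull of $D\cup(x_0+\varepsilon B)$, let $L$ be a Lipschitz constant for $\Theta$ on $D'$, and put
$$\Psi=L\operatorname{dist}(\cdot,D)+\delta_{D'}.$$
Then $\Theta\ge-\Psi$ on $D'$. For integers $k>\|x_0\|$ define
$$A_k=(\operatorname{dom}\Phi\cap kB)\times D',\qquad g(\zeta;x,y)=\langle\zeta,x-y\rangle-\Phi(x)-\Psi(y),$$
and let $P_k(\zeta)=\sup_{A_k}g(\zeta;\cdot)$. The functions $P_k$ are finite and convex, hence continuous. They increase with $k$, and $\sup_kP_k\ge P$ because $\Psi=0$ on $D$. Taking $x=x_0$ and $y\in x_0+\varepsilon B$ shows that $P_k(\zeta)-\varepsilon\|\zeta\|$ is bounded below.

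Let $G=E\cap(D'+B)$. The compact sets $\{\zeta\in\partial\Theta(G)\mid P_k(\zeta)\le1/k\}$ decrease and have empty intersection. Hence $P_j>\gamma$ on $\partial\Theta(G)$ for some $j$ and some $\gamma>0$. Choose $\tau\in(0,1]$ with $\tau\|x-y\|\le1$ on $A_j$, and put $\beta=\gamma\tau/2$.

The sets $\{\zeta\in\operatorname{cl}S\mid P_k(\zeta)\le-\beta\}$ are also compact, since $S$ is bounded or $\varepsilon>0$. They too decrease and have empty intersection. We may therefore fix $k\ge j$ with $P_k>-\beta$ on $S$.

Let $Z$ be the closed convex hull of $(\operatorname{dom}\Phi\cap kB)\cup D'$, a compact subset of $E$. For $z\in Z\cap G$, the minimax theorem gives a pair in $A_j$ at which $g(\zeta;\cdot)>\gamma$ for all $\zeta\in\partial\Theta(z)$. For $z\in Z\setminus G$, it gives a pair in $A_k$ at which $g(\zeta;\cdot)>-\beta$ for all such $\zeta$. Each pair keeps its property on a neighbourhood of $z$. In the second case we take this neighbourhood disjoint from $G$.

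Cover $Z$ by finitely many of these neighbourhoods, with pairs $(x_i,y_i)$, and take a subordinate partition of unity $(p_i)$. Define
$$x(z)=\sum_ip_i(z)x_i,\qquad y(z)=\sum_ip_i(z)y_i,\qquad c(z)=\sum_ip_i(z)\,[\Phi(x_i)+\Psi(y_i)].$$
For $z\in Z$ and $\zeta\in\partial\Theta(z)$, the quantity $\langle\zeta,x(z)-y(z)\rangle-c(z)$ exceeds $-\beta$. If also $z\in G$, then it exceeds $\gamma$, and $\tau\|x(z)-y(z)\|\le1$.

Now consider the equation
$$z(t)=\int_0^tx(z(s))\,ds+\int_t^1y(z(s))\,ds,\qquad0\le t\le1.$$
Its right side defines a continuous map of the set of continuous paths in $Z$ into itself, and the image consists of uniformly Lipschitz paths. Schauder's theorem gives a solution. It satisfies $z'=x(z)-y(z)$ and $z(0)\in D'$. Its speed in $G$ is at most $1/\tau$, so it stays in $G$ for $0\le t\le\tau$. Therefore
$$\Theta(z(1))-\Theta(z(0))\ge\int_0^1c(z(t))\,dt+\gamma\tau-\beta>\int_0^1c(z(t))\,dt.$$
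But $z(1)=\sum\lambda_ix_i$ and $z(0)=\sum\lambda_iy_i$, where $\lambda_i=\int_0^1p_i(z(t))\,dt$. By convexity,
$$\Theta(z(1))-\Theta(z(0))\le\Phi(z(1))+\Psi(z(0))\le\int_0^1c(z(t))\,dt,$$
a contradiction. ■

*Proof of theorem 2.* Take
$$E=C\times C,\qquad D=\{(w,w)\mid w\in W\},$$
$$\Phi(z,z')=\phi(z)+\psi(z'),\qquad\Theta(z,z')=\theta(z)-\theta(z').$$
Then $\Theta\le\Phi$ on $E$, $\Theta=0$ on $D$, and $\partial\Theta(E)\subset\Sigma\times(-\Sigma)$. By (2), lemma 5 applies. Since $P(\xi,-\eta)=\Pi_W(\xi,\eta)$, the theorem follows. ■

*Proof of theorem 3.* For large $k$, let $(\xi_k,\eta_k)$ be a pair given by theorem 2 for $W_k=C\cap kB$.

In case (b) the sequence $(\xi_k)$ is bounded. The same is true in case (c). Indeed, choose finitely many $x_i\in\operatorname{dom}\phi$ and $y_i\in\operatorname{dom}\psi$ so that the convex hull of the differences $x_i-y_i$ is a neighbourhood of $0$. Once $W_k$ contains every $y_i$, inequality (3) gives $\langle\xi_k,x_i-y_i\rangle\le\phi(x_i)+\psi(y_i)$ for all $i$.

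Since $\psi^*$ is finite, the sets $\partial\psi^*(-\xi_k)$ are nonempty subsets of $\operatorname{dom}\psi$. They are uniformly bounded: this is immediate in case (a), and follows from [9, theorem 24.7] in the other cases. For large $k$ we may thus take $y\in\partial\psi^*(-\xi_k)$ in (3), obtaining
$$\pi(\xi_k)\le\Pi_{W_k}(\xi_k,\eta_k).$$
Under the first alternative of theorem 2, $\xi_k$ lies in $\Sigma\cap U$. Under the second, $\pi(\xi_k)<0$, so $\xi_k\in\operatorname{int}U$ by (4). As $\xi_k\in\operatorname{cl}\Sigma$, the set $\Sigma$ again meets $U$.

If (4) fails, then $\pi(\xi_0)<0$ at some boundary point $\xi_0$ of $U$. Choose $d\ne0$ with $\langle d,\xi-\xi_0\rangle\le0$ for all $\xi\in U$. Choose $r$ and $\varepsilon>0$ with
$$\psi^*(-\xi_0)+\varepsilon\le r\le-\phi^*(\xi_0)-\varepsilon.$$
The function $\langle\xi_0,x\rangle+r+\varepsilon\tanh\langle d,x\rangle$ lies between $-\psi$ and $\phi$. Its gradients have the form $\xi_0+\lambda d$ with $\lambda>0$, so none lies in $U$. ■

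In cases (b) and (c), inequality (3) shows that every cluster point of $(\xi_k)$ lies in $U\cap\operatorname{cl}\Sigma$, even without cofiniteness or (4). This is the type of conclusion studied in [5].

*Example.* Condition (2) cannot be omitted from theorem 2. Let $C=\mathbb R\times[0,1]$, let $\phi$ be the indicator function of $\mathbb R\times\{1\}$, and let $\psi$ be that of the origin. Take $\theta(w,t)=(1-t)e^w-e^{-w}$. Every $\xi\in\operatorname{cl}\Sigma$ satisfies $\xi_1\xi_2\le-1$, whereas $\phi^*(\xi)=+\infty$ unless $\xi_1=0$.

## 3. THE CONSTRAINT QUALIFICATION

In three dimensions the two domains can be skew lines, and a separating function can rotate as it passes from one to the other.

*Proof of theorem 4(b).* On $\mathbb R^3$, with coordinates $(u,v,t)$, let
$$\phi(0,v,1)=v^2/4,\qquad\psi(u,0,0)=u^2/4,$$
both functions being $+\infty$ elsewhere. Then $\phi^*(\xi)=\xi_2^2+\xi_3$ and $\psi^*(-\xi)=\xi_1^2$. So both functions are cofinite, and
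$$\pi(\xi)=\xi_1^2+\xi_2^2+\xi_3.$$
In particular $U$ has nonempty interior. Put $q=1+u^2+v^2$ and
$$\theta(u,v,t)=4q\,\bigl(tu+(1-t)v\bigr).$$
This polynomial vanishes on both domains, so $\phi\ge\theta\ge-\psi$. With $e=(t,1-t)$ we have
$$\langle(\theta_u,\theta_v),e\rangle=4q\|e\|^2+8\bigl(tu+(1-t)v\bigr)^2\ge4q\|e\|^2.$$
Since $\|e\|^2\ge1/2$, it follows that $\theta_u^2+\theta_v^2\ge8q^2$. Also $\theta_t=4q(u-v)\ge-4q^2$. Hence $\pi(\nabla\theta)\ge4q^2\ge4$ everywhere, and $\pi\ge4$ on $\operatorname{cl}\Sigma$ by continuity.

For $m>3$, let $\theta$ be independent of the extra coordinates, and let $\phi$ and $\psi$ be $+\infty$ unless those coordinates vanish. ■

For part (a) we need two lemmas. When $\phi$ and $\psi$ are cofinite, call $(\xi,x,y)$ a *contact triple* if
$$\xi\in\operatorname{bd}U,\qquad x\in\partial\phi^*(\xi),\qquad y\in\partial\psi^*(-\xi).$$
We call $x$ and $y$ *contact points*. Since $\pi(\xi)=0$, the affine function $\ell=\langle\xi,\cdot\rangle-\phi^*(\xi)$ satisfies
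$$\phi\ge\ell\ge-\psi,\qquad\ell(x)=\phi(x)\ge\theta(x),\qquad\ell(y)=-\psi(y)\le\theta(y). \tag{5}$$

The first lemma is a truncation argument. Its first case is essentially the convex case of the squeeze theorem of [5].

**LEMMA 6.** Let $\phi$ and $\psi$ be cofinite. If $\inf\pi\ge0$, or if the set of contact points is bounded, then $\Sigma$ meets $U$.

*Proof.* For large $k$, define $\pi_k$ and $U_k$ using $\phi+\delta_{kB}$ and $\psi+\delta_{kB}$ in place of $\phi$ and $\psi$. By theorem 1 on $C\cap kB$, the set $\Sigma$ meets $U_k$. It suffices to show that $U_k\subset U$ for large $k$.

Fenchel duality [9, theorem 31.1], applied to the finite conjugates, gives $\inf\pi=-\min(\phi+\psi)$, with the minimum attained. So if $\inf\pi\ge0$, then $\phi(c)+\psi(c)=0$ for some $c$. For $k>\|c\|$, an affine function lying between $-\psi$ and $\phi$ on $kB$ touches both at $c$. By convexity it lies between them everywhere.

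Otherwise $\pi(\xi_0)<0$ for some $\xi_0$. If $kB$ contains every contact point, then $\pi_k=\pi=0$ on $\operatorname{bd}U$, while $\pi_k(\xi_0)<0$. For $\xi\notin U$, the open segment from $\xi_0$ to $\xi$ meets $\operatorname{bd}U$. Convexity then gives $\pi_k(\xi)>0$. ■

The second lemma uses the classical construction of a global cross-section to a flow. It orders the orbits from left to right.

**LEMMA 7.** Let $C=\mathbb R^2$. Suppose that $U$ is unbounded, contains no line, has $0$ in its interior, and misses $\Sigma$. Let $R$ be its recession cone. Then there are a smooth unit vector field $V$ on $\mathbb R^2$ and a continuous function $h:\mathbb R^2\to\mathbb R$ with the following properties.

(i) Along every orbit of $V$, the function $\theta-\langle\xi,\cdot\rangle$ strictly increases for each $\xi\in U$, and $\langle n,\cdot\rangle$ strictly decreases for each nonzero $n\in R$.

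(ii) Two points lie on the same orbit exactly when $h$ has the same value at both.

(iii) If $\det(e,V(\cdot))>0$ throughout the plane, then $h(z+e)>h(z)$ for all $z$.

*Proof.* For each $z$, separation gives a vector $v$ with $\langle\zeta,v\rangle>\sigma_U(v)$ for all $\zeta\in\partial\theta(z)$. The polar of the cone $\operatorname{dom}\sigma_U$ is $R$ [9, corollary 14.2.1], which contains no line, so $\operatorname{dom}\sigma_U$ has an interior point. Adding a small positive multiple of this point to $v$, we obtain in addition $\langle n,v\rangle<0$ for all nonzero $n\in R$.

These inequalities persist near $z$ and are preserved by positive combinations of the vectors $v$. A smooth partition of unity, followed by normalization, gives a unit field $V$ satisfying (i). Its flow is complete. If $\varepsilon B\subset U$ with $\varepsilon>0$, then $\theta$ increases along orbits at rate at least $\varepsilon$. Thus each orbit meets $\Gamma=\{\theta=0\}$ exactly once, and projection along orbits is a continuous retraction $p:\mathbb R^2\to\Gamma$.

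Fix a nonzero $n\in R$. Each line orthogonal to $n$ is transverse to $V$ and meets each orbit at most once. The orbits through an open interval of the line fill an open set, so $p$ maps the line homeomorphically onto an open subset of $\Gamma$. These subsets cover $\Gamma$, which is therefore a one-dimensional manifold without boundary. As a retract of the plane it is contractible, and hence homeomorphic to $\mathbb R$. Composing $p$ with such a homeomorphism gives a function $h$ satisfying (ii).

The vectors $e$ in (iii) form a convex cone. For each of them, $\det(e,\cdot)$ strictly increases along orbits, so $h(z+e)\ne h(z)$. By connectedness the sign of $h(z+e)-h(z)$ is independent of $z$ and $e$. Replacing $h$ by $-h$ if necessary gives (iii). ■

*Proof of theorem 4(a).* Suppose that $\Sigma$ misses $U$. By lemma 6, $\pi$ takes a negative value and the contact points form an unbounded set. Subtracting a linear function from $\phi$ and $\theta$, and adding it to $\psi$, we may assume that $\pi(0)<0$. Then $0\in\operatorname{int}U$.

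The subdifferentials of $\phi^*$ and $\psi^*$ are bounded on bounded sets, so $\operatorname{bd}U$ is unbounded. In particular $m=2$. If $n$ lies in the recession cone $R$ of $U$, then $\pi(\lambda n)\le0$ for all $\lambda>0$, whence
$$\langle n,x-y\rangle\le0\qquad\text{for all }x\in\operatorname{dom}\phi,\ y\in\operatorname{dom}\psi. \tag{6}$$

Suppose $U$ contained a line with direction $n$. By (6), $\langle n,\cdot\rangle$ would be constant on each domain, so $\partial\phi^*$ and $\partial\psi^*$ would be constant on lines parallel to $n$. Since $\operatorname{bd}U$ would consist of at most two such lines, the contact points would be bounded. So $U$ contains no line, and lemma 7 applies.

*Step 1: the order of the contact points.* Every contact triple satisfies
$$\langle\xi,x-y\rangle=\phi(x)+\psi(y)\ge-\pi(0)>0, \tag{7}$$
so $x\ne y$. By (5) and property (i), $x$ cannot come after $y$ on an orbit. By (6) and property (i), $y$ cannot come after $x$. Hence $h(x)\ne h(y)$.

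The boundary of $U$ is connected, being radially homeomorphic to the arc of unit vectors outside $R$. The contact triples form the graph, over this boundary, of an upper semicontinuous map with nonempty compact convex values. So they form a connected set, on which $h(x)-h(y)$ has constant sign. Reflecting the plane and replacing $h$ by $-h$ preserves (i)–(iii). We may therefore assume that
$$h(x)>h(y)\qquad\text{for every contact triple.} \tag{8}$$

*Step 2: a sequence of contact triples.* The cone $R$ is a sector of angle less than a half turn, possibly a ray. Rotate the plane so that $R$ contains $(0,-1)$ and contains no vector with negative first coordinate. Write points as $(w,t)$, and call $t$ the *height*. Height strictly increases along orbits by (i), and $h$ strictly increases with $w$ by (iii). Below, the forward orbit of a point includes that point.

The ray through $(-1/k,-1)$ meets $\operatorname{bd}U$ at a point $\xi_k=N_k(-1/k,-1)$. Here $N_k\to\infty$, since the gauge of $U$ is continuous and vanishes at $(0,-1)$. Choose contact triples $(\xi_k,x_k,y_k)$, and write
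$$x_k=(a_k,s_k),\qquad y_k=(b_k,r_k),\qquad\ell_k(w,t)=N_k(\rho_k-w/k-t),$$
where $\ell_k$ is the affine function in (5).

Evaluating $\phi\ge\ell_k\ge-\psi$ at one point of each domain shows that $(\rho_k)$ is bounded. Passing to a subsequence and translating vertically, we may assume that
$$\rho_k\to0,\qquad a_k\to a,\qquad b_k\to b,\qquad\text{with }a,b\in[-\infty,+\infty].$$
Dividing the same inequalities by $N_k$ shows that $t\ge0$ on $\operatorname{dom}\phi$ and $t\le0$ on $\operatorname{dom}\psi$. By (7),
$$b_k-a_k>k(s_k-r_k)\ge0, \tag{9}$$
so $a\le b$.

Let $x_0=(a_0,s_0)$ minimize the cofinite function $\phi$. The inequality $\ell_k(x_k)\ge\phi(x_0)$ gives $\limsup(s_k+a_k/k)\le0$. Therefore
$$s_k\to0\qquad\text{if }a>-\infty. \tag{10}$$
Also $0\le\phi(x_k)-\phi(x_0)\le\langle\xi_k,x_k-x_0\rangle$, so by convexity
$$\langle\xi_k,z-x_0\rangle\ge0\quad\text{and}\quad\theta(z)\le\phi(x_0)+\langle\xi_k,z-x_0\rangle\qquad\text{for }z\in[x_0,x_k]. \tag{11}$$

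We shall use the symmetry that replaces $\phi(z),\psi(z),\theta(z),V(z),h(z)$ by
$$\psi(-z),\quad\phi(-z),\quad-\theta(-z),\quad V(-z),\quad-h(-z).$$
It preserves $U$, properties (i)–(iii) and (8). It replaces $(x_k,y_k)$ by $(-y_k,-x_k)$, and $(a,b)$ by $(-b,-a)$.

*Step 3: comparison with the horizontal axis.* We claim that, for real $w$,
$$\limsup h(x_k)\le h(w,0)\ \text{ if }w>a,\qquad\liminf h(y_k)\ge h(w,0)\ \text{ if }w<b. \tag{12}$$
By symmetry we need only prove the first assertion. Along a subsequence with $s_k\to0$, it follows from the inequality $h(x_k)<h(w,s_k)$, valid for large $k$. It remains to treat a subsequence with $s_k\ge s>0$.

Fix $\varepsilon\in(0,s)$ and $T>\max\{s,s_0\}$, and put $t_k=\min\{s_k,T\}$. We first show that, for large $k$,
$$h(x_k)<h(w,t_k). \tag{13}$$
If $s_k\le T$, this holds because $a_k<w$. Suppose that $s_k>T$. Put $q=(w,T)$, and let $z_k$ be the point of $[x_0,x_k]$ at height $T$. Since $\langle\xi_k,q-x_0\rangle\to-\infty$, the first part of (11) shows that $z_k$ lies to the left of $q$ for large $k$. The second part shows that, for large $k$,
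$$\theta(z)-\langle\xi_k,z\rangle<\theta(q)-\langle\xi_k,q\rangle\qquad\text{for all }z\in[z_k,x_k].$$
By (i), this segment misses the forward orbit of $q$. It misses the rest of the orbit too, since its heights are at least $T$. So $h-h(q)$ does not vanish on the segment. It is negative at $z_k$, and hence at $x_k$, proving (13).

Next, $\ell_k\to-\infty$ uniformly on $\{w\}\times[\varepsilon,T]$. For large $k$ we therefore have $\theta>\ell_k$ on this segment and, by (i), on all forward orbits from it. By (5), none of these contains $x_k$. Since $t_k\le s_k$, it follows that $h(w,t)\ne h(x_k)$ for $\varepsilon\le t\le t_k$. Together with (13), this gives $h(x_k)<h(w,\varepsilon)$. Letting $k\to\infty$ and then $\varepsilon\downarrow0$ proves (12).

*Step 4: the contradiction.* If $a<b$, choose $a<w<w'<b$. Since $h(w,0)<h(w',0)$, the inequalities (12) contradict (8).

If $a=b$ is finite, then $x_k$ and $y_k$ tend to $(a,0)$, by (10) and symmetry. Near this point the orbits are graphs over the height variable, with $|dw/dt|\le M$ for some $M$. For large $k$, the orbit of $y_k$ thus reaches height $s_k$ with first coordinate at least $b_k-M(s_k-r_k)$. By (9) this exceeds $a_k$ once $k\ge M$. Hence $h(y_k)>h(x_k)$, contrary to (8).

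By symmetry, only the case $a=b=+\infty$ remains. Here $s_k\to0$ by (10), and $\phi(x_k)\to+\infty$ by cofiniteness. By (12), $\liminf h(y_k)\ge h(1,0)>h(0,0)$. So for large $k$,
$$h(0,s_k)<h(y_k)<h(x_k). \tag{14}$$
The orbit of $y_k$ therefore passes through a point $z_k$ at height $s_k$, to the left of $x_k$. As $s_k\ge r_k$, this point is on the forward orbit of $y_k$. By (5) and (i),
$$\theta(z_k)\ge\ell_k(z_k)>\ell_k(x_k)=\phi(x_k).$$
Since $0\in U$, we have $\theta>\phi(x_k)$ at every point of this orbit with height at least $s_k$.

For large $k$ we have $a_k>a_0$, so (11) gives $s_0>s_k$. The broken line from $(0,s_k)$ through $x_0$ to $x_k$ then has heights at least $s_k$, and by (14) it meets the orbit of $y_k$. But $\theta$ is bounded on its first segment, uniformly in $k$, and $\theta\le\phi\le\phi(x_k)$ on its second. For large $k$ this is a contradiction. ■

## 4. DUALITY WITHOUT COFINITENESS

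If neither function is cofinite, conditions (4) and (1) together are not enough. For example, take $C=\mathbb R$, $\phi(x)=\psi(x)=e^x$ and $\theta(x)=e^x/2$. Then $U=\{0\}$ and $\pi(0)=0$, but $\theta'$ never vanishes. The following stronger form of (4) does suffice, in every dimension.

**THEOREM 8.** Let $C=\mathbb R^m$. Suppose that there is a constant $L\ge0$ such that
$$\phi^*(\xi)+\psi^*(-\eta)+L\|\xi-\eta\|\ge0\qquad\text{for all }\xi,\eta\notin\operatorname{int}U. \tag{15}$$
Then $\Sigma$ meets $U$.

*Proof.* Suppose not. Then $\operatorname{cl}\Sigma$ misses $\operatorname{int}U$. With $W=(L+1)B$, condition (15) gives $\Pi_W(\xi,\eta)\ge\|\xi-\eta\|$ for all $\xi,\eta\in\operatorname{cl}\Sigma$. So the first alternative of theorem 2 must hold, with $\xi=\eta$. But then $\xi\in\Sigma$ and $\pi(\xi)=\Pi_W(\xi,\xi)\le0$, a contradiction. ■

**COROLLARY 9.** Let $r$ be a Lipschitz function on the unit sphere of $\mathbb R^m$. If $\theta:\mathbb R^m\to\mathbb R$ is locally Lipschitz and
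$$\min_{\|e\|=1}\{\langle e,x\rangle+r(e)\}\le\theta(x)\le\max_{\|e\|=1}\{\langle e,x\rangle+r(e)\}\qquad\text{for all }x,$$
then $\theta$ has, at some point, a Clarke subgradient of norm at most $1$.

*Proof.* Let $-\psi$ and $\phi$ be the lower and upper bounds. Their conjugates $\phi^*$ and $\psi^*$ are $+\infty$ outside $B$. For a unit vector $e$ we have $\phi\ge\langle e,\cdot\rangle+r(e)$, and $\phi(\lambda e)-\lambda\to r(e)$ as $\lambda\to+\infty$. Hence $\phi^*(e)=-r(e)$, and similarly $\psi^*(-e)=r(e)$. By convexity $U=B$, and (15) holds with $L$ a Lipschitz constant for $r$. Theorem 8 applies. ■
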